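# Uncertainty Sampling Makes Fixed-Bandwidth Dirichlet Learning Consistent, Up to Missed Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet Learning classifier of Miller and Murray is a kernel-weighted vote of the observed labels. Under independent sampling it is biased unless the bandwidth tends to zero. We show that, for two classes, margin-based sampling can remove this bias at a fixed bandwidth, without reweighting or forced exploration.

Call each connected component of a Bayes class a cluster. Suppose the distribution is piecewise continuous and the kernel is $C^2$, with a reproducing kernel Hilbert space containing the smooth bump functions. Under proportional sampling with a suitable temperature schedule, almost surely every cluster ends up entirely right or entirely wrong. If the kernel is compactly supported and each cluster contains a ball larger than that support, the classifier is strongly Bayes consistent.

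We prove two further results. With membership queries, a line-search policy and one fixed kernel adaptively attain the minimax active rate up to logarithms. This holds for suitably thick clusters with $\beta$-Hölder boundaries, $1\le\beta\le(d-1)/2$, under a two-sided noise condition. On a finite pool with repeatable queries, greedy margin sampling is consistent from every start exactly when the inverse kernel matrix is strictly diagonally dominant. Poisson propagation has this property, and we compute its limiting query distribution.

## 1 Introduction

When labels are expensive, the usual economy is to request them where the current classifier is least sure. This rule, uncertainty sampling, changes the distribution of the training data, and the change can hurt or help. Whole regions may never be queried, which is known as the missed cluster effect (Schütze et al., 2006; Dasgupta and Hsu, 2008). Yet the resulting classifier is sometimes better than the one trained on every label (Mussmann and Liang, 2018).

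Dirichlet Active Learning (Miller and Murray, 2023) is a natural model in which to separate these effects. Its classifier fits no coefficients, since each label simply adds one copy of a propagation kernel. Any gain over passive learning must therefore come from the location of the queries. Miller and Murray study consistency for independent samples and vanishing bandwidth. They also derive the late-stage query distribution formally, with the kernel replaced by a Dirac mass. Consistency under active sampling and a rigorous account of exploitation are left open there.

We address both questions for the stochastic process itself, with a kernel that never shrinks. We use the margin of the Dirichlet field as the acquisition function. Example 3 shows that its variance would not suffice.

### 1.1 Setup and main contributions

Features $X\in\mathcal X\subset\mathbb R^d$ have density $\rho$, and labels $Y$ take values $\pm1$. Put $m(x)=\mathbb E[Y\mid X=x]$ and let $y=\operatorname{sign}m$ be the Bayes classifier. The excess risk of a classifier $\hat y$ is
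$$\mathcal E(\hat y)=\int|m|\,\mathbf 1\{\hat y\ne y\}\,\rho\,dx .$$
Given labeled pairs $(x^i,y^i)$ and a kernel $\mathcal K$, Dirichlet Learning forms the pseudo-labels $\alpha_\pm(x)=\sum_{y^i=\pm1}\mathcal K(x^i,x)$. It assigns the law $\mathrm{Dir}(\alpha_0+\alpha_+,\alpha_0+\alpha_-)$ to the class probabilities at $x$ and predicts $\hat y=\operatorname{sign}f$, where
$$f=\alpha_+-\alpha_-=\sum_i y^i\,\mathcal K(x^i,\cdot).$$
Our question is the following.

> *With the propagation operator held fixed, can the choice of queries alone lead this classifier to the Bayes classifier?*

**1) Whole clusters are the only possible errors.** Under Assumptions 1–3, proportional sampling almost surely learns or misses each cluster in its entirety (Theorem 1). A cluster that reaches beyond the kernel's range from the other class is never missed. No regularity of the boundary and no bound on the noise are needed.

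**2) Asymptotic exploitation.** In the same setting, suppose the limiting classifier changes sign in a ball where $\rho$ is bounded below. Then the share of queries in any compact part of a cluster tends to zero (Theorem 1(c)).

**3) Minimax rates at a fixed bandwidth.** A line-search policy, followed by a majority vote of its iterates, is optimal up to $\log^3N$ on the class of Definition 2 when $1\le\beta\le(d-1)/2$ (Theorem 2). It is given neither the boundary smoothness nor the noise exponent.

**4) The kernels that never miss.** On a finite pool with repeatable queries, we characterize the positive definite kernels for which greedy margin sampling is always consistent, and we find the limiting query distribution (Theorem 3).

### 1.2 Previous work

#### 1.2.1 Consistency under active sampling

For nearest neighbor and other averaging rules, consistency under a general active learner is obtained by mixing in random queries (Dasgupta, 2012; Goetz and Tewari, 2019). Joseph et al. (2013) study selective sampling for nearest neighbors with deterministic labels, and they note that connected components can be overlooked. In all these results the averaging neighborhoods shrink. Support vector machines are consistent with a fixed kernel (Steinwart, 2005), but they fit a weight for each label.

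Our analysis starts from the known observation that uncertainty sampling is stochastic descent on a nonconvex loss (Guillory et al., 2009; Mussmann and Liang, 2018; Liu and Li, 2023). Mussmann and Liang obtain convergence to stationarity, without a global guarantee. Global results are known for linear classifiers. Raj and Bach (2022) treat separable data, and Diakonikolas et al. (2020) show that stationary points of a sigmoid loss approximate the best halfspace under Massart noise and structured marginals. To our knowledge, the limits of uncertainty sampling have not previously been identified for noisy classes of arbitrary shape.

#### 1.2.2 Label complexity

Castro and Nowak (2008) found the minimax active rates when the boundary is the graph of a Hölder function. Locatelli et al. (2018) attained these rates adaptively, for all smoothness levels, by combining line searches over grids and aggregating over guesses of the smoothness. Theorem 2 is optimal over a narrower range of smoothness. It allows several clusters and boundaries that are not graphs, and it needs no grid or model selection. Its proof uses the perceptron norm argument of Novikoff (1962).

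#### 1.2.3 Graph-based learning

The $S^2$ algorithm of Dasarathy et al. (2015) recovers a graph cut through random sampling and path bisection. Miller and Calder (2023) prove exploration guarantees for uncertainty sampling with a reweighted Laplacian. Theorem 3 instead gives a necessary and sufficient condition for consistency. Its proof uses fluid limits as in queueing theory (Dai, 1995) and the boundedness argument for herding (Chen et al., 2010).

### 1.3 Summary of notation

We write $\mathcal K_x=\mathcal K(x,\cdot)$. The reproducing kernel Hilbert space of $\mathcal K$ is $\mathcal H$, with norm $\|\cdot\|$. Before round $t$ the field is $f_t$, the classifier is $\hat y_t$, and $N_t$ queries have been made. Lebesgue measure is written $|B|$. Constants $c,C>0$ may change from line to line, and auxiliary symbols are local to each subsection.

## 2 Propagation operators

Until Section 4.4, $\mathcal K$ is continuous, symmetric, positive semidefinite and nonnegative, with $\mathcal K(x,x)\le1$. Thus $|g(x)|\le\|g\|$ for $g\in\mathcal H$. Let $s=m\rho$, the difference of the two weighted class densities.

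**Assumption 1.** The density $\rho$ is bounded. There is an open set $\Omega\subset\mathcal X$ on which $s$ is continuous and nonzero, and $s=0$ almost everywhere outside $\Omega$.

**Assumption 2.** For each closed ball $B\subset\mathcal X$ there is $L_B$ such that every $g\in\mathcal H$ is $L_B\|g\|$-Lipschitz on $B$.

**Assumption 3.** For each $x\in\Omega$ there is $g\in\mathcal H$ with $g(x)\neq0$ and $sg\ge0$ almost everywhere.

**Definition 1.** The *clusters* are the connected components of $\Omega$. The *mass* of a cluster $\mathcal C$ is $\int_{\mathcal C}|s|$. A *core* of $\mathcal C$ is a ball $B\subset\mathcal C$ such that $\mathcal K(x,z)=0$ whenever $x\in B$ and $z$ lies in a cluster of the opposite class.

**Example 1 (Admissible kernels).** Every $C^2$ kernel satisfies Assumption 2. If $\mathcal H\supset C_c^\infty$, Assumption 3 holds for every distribution satisfying Assumption 1. This covers the $C^2$ Matérn and Wendland kernels at every bandwidth (Wendland, 2005). For a Gaussian kernel, Assumption 3 is a real restriction. It holds when $s\in\mathcal H$, for instance for finite Gaussian mixtures whose covariances exceed half that of the kernel.

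If $\mathcal K$ vanishes at distances $h$ and beyond, any cluster containing a ball of radius greater than $h$ has a core.

**Example 2 (Passive sampling is biased).** With $n$ independent labels, $f/n$ converges to $\bar f=\int s(z)\mathcal K_z\,dz$. Let $\rho$ be uniform on $[-1,1]$, with $m=1$ on the right half and $m=-1/2$ on the left. For any nonzero kernel $k(x-z)$ we have $\bar f(0)>0$. An interval is therefore misclassified in the limit, however small the bandwidth.

## 3 Query point selection

Our acquisition function is the unnormalized margin $\mathcal A(x)=-|f(x)|$. It has a direct meaning in the Dirichlet model: the densities at $(q,1-q)$ and $(1-q,q)$ have ratio $(q/(1-q))^{f(x)}$. We use three policies.

**Proportional Sampling.** Fix $p\in(1/2,1)$ and $t_0\ge1$, and set $\lambda_t=(t_0+t)^{-p}$. In round $t\ge0$, draw $X_t\sim\rho$ and query it with probability $e^{-\lambda_t|f_t(X_t)|}$. Accepted points have density proportional to $\rho\,e^{\lambda_t\mathcal A}$, so this is the softmax policy of Miller and Murray, carried out by rejection.

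**Line Search.** Set $\theta_t=\log^2(t+2)$. In round $t$, draw a uniform point of $\mathcal X=[0,1]^d$ and a uniform direction. Query the first point of that ray at which $|f_t|\le\theta_t$. If the ray leaves $\mathcal X$ first, make no query.

**Maximum Value.** On a finite pool, query any minimizer of $|f_t|$. Repeated queries at a point return independent labels.

Under each policy a query $(X_t,Y_t)$ gives $f_{t+1}=f_t+Y_t\mathcal K_{X_t}$.

**Example 3 (The variance does not remove the bias).** For two classes, Dirichlet Variance equals $(1-f^2/\bar\alpha^2)/(2\bar\alpha+2)$, where $\bar\alpha=2\alpha_0+\alpha_++\alpha_-$. Take two equally likely points with $\mathcal K(1,1)=\mathcal K(2,2)=1$ and $\mathcal K(1,2)=1/2$. Let $m(1)=1/4$ and $m(2)=-1/50$.

After $n$ queries, $|f|/\bar\alpha\le1/4+o(1)$. If point 1 has received less than a quarter of them, then $\bar\alpha(2)/\bar\alpha(1)\ge7/5-o(1)$, so point 1 has the larger variance. Both maximization and softmax sampling then choose it with probability at least $1/2$. Its share is therefore at least $1/4-o(1)$ almost surely. Hence $f(2)/n\ge1/32-1/50-o(1)$, and point 2 is eventually always misclassified.

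## 4 Theory

### 4.1 Summary of results and discussion

Labels requested where $|f|$ is small add little to $\|f\|$. Labels requested inside a cluster have a consistent bias, which a fixed test function can detect. Such queries must therefore be rare. On the other hand, a decision boundary crossing a cluster would attract them often. So the decision boundary has to leave every cluster.

Section 4.2 turns this into almost sure convergence, and Section 4.3 makes it quantitative. The argument cannot detect a cluster that is wholly wrong. Section 4.4 shows that, on a finite pool, excluding this failure is equivalent to a maximum principle for the kernel.

### 4.2 Consistency and asymptotic exploitation

**Theorem 1.** *Let Assumptions 1–3 hold, and run Proportional Sampling from any finite labeled set. The following hold almost surely.*

*(a) On each cluster, $\lambda_t\,yf_t$ tends in $\rho$-measure either to $+\infty$ (the cluster is learned) or to $-\infty$ (it is missed). Consequently $\mathcal E(\hat y_t)$ converges to the total mass of the missed clusters.*

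*(b) Every cluster with a core is learned. If all clusters have cores, then $\mathcal E(\hat y_t)\to0$.*

*(c) Suppose some closed ball in $\mathcal X$, on which $\rho$ is bounded below by a positive constant, meets two clusters with opposite limiting predictions. Then the fraction of queries in any compact subset of $\Omega$ tends to zero. If also $m$ is a uniform limit of functions in $\mathcal H$, then the average of $m^2$ over the queries tends to zero.*

*(d) If $m\ne0$ $\rho$-almost everywhere, then $N_t/t\to0$.*

For strictly positive kernels, a passive initial sample can replace the cores. Let $e_{\mathcal K}=\int_{\{y\bar f\le0\}}|s|$ be the excess risk of the passive limit, with ties counted as errors.

**Corollary 1.** *Let Assumptions 1–3 hold and let $\delta>0$. Start from $n_0$ independent labeled pairs and choose $t_0$ so that $\lambda_0=M/n_0$. If $M$, and then $n_0$, are large enough, then*
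$$\mathbb P\Big(\lim_{t\to\infty}\mathcal E(\hat y_t)\le e_{\mathcal K}+\delta\Big)\ge1-\delta .$$
*On this event the limit is zero if every cluster has mass greater than $e_{\mathcal K}+\delta$.*

**Example 4 (Clusters can be missed).** Let $\mathcal K=k(x-z)$ on $\mathbb R$ be $C^2$, with $k(0)=1$ and $k''(0)<0$. Choose $r$ so small that $k\ge1/2$ and $-2c\le k''\le-c$ on $[-2r,2r]$. Let $\rho$ be uniform on $[-r,r]$, with noiseless label $-1$ on $I=(-r/6,r/6)$ and $+1$ elsewhere.

While the label counts satisfy $N^+>2N^-$, the field $f$ is positive and concave. It is then at most $\inf_If$ throughout one of the two outer intervals, so the next query lies in $I$ with probability at most $2/7$. Thus $N^+-2N^-$ dominates a random walk with positive drift. With positive probability it stays positive from the first query on, and $I$ is missed.

#### 4.2.1 Proof of Theorem 1

Put $\psi(u)=e^{-|u|}$ and $\sigma(u)=\frac12\int_{-\infty}^u\psi$. For $w\in\mathcal H$ and a closed ball $B\subset\mathcal X$, define
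$$J(w)=2\int|s|\,\sigma(-yw)\,dx,\qquad u_B(w)=\frac1{|B|}\int_B\sigma(w)\,dx .$$
Then $\nabla J(w)=-\int s(x)\psi(w(x))\mathcal K_x\,dx$, and $\nabla J$ is 1-Lipschitz. The number $u_B(w)$ is a smoothed version of the fraction of $B$ predicted to be positive.

**Lemma 1.** *For each compact $E\subset\Omega$, each $\eta>0$ and each closed ball $B\subset\mathcal X$, the following hold for all $w\in\mathcal H$:*
$$\int_E\psi(w)\le C_E\|\nabla J(w)\|,\tag{1}$$
$$-\langle w,\nabla J(w)\rangle\le\eta+C_\eta\|\nabla J(w)\|^2,\tag{2}$$
$$u_B(w)\big(1-u_B(w)\big)\le C_B\,(1+\|w\|)\int_B\psi(w).\tag{3}$$

*Proof.* Assumption 3, continuity and compactness give $g_E\in\mathcal H$ with $sg_E\ge\mathbf 1_E$ almost everywhere. Hence $\int_E\psi(w)\le-\langle\nabla J(w),g_E\rangle$, which proves (1).

The left side of (2) is at most $\int|s||w|\psi(w)$. Choose $E$ with $\int_{E^c}|s|\le\eta/3$, and use $|u|\psi(u)\le\min\{1,\eta/3+C\psi(u)\}$. By (1) we obtain the bound $2\eta/3+C\|\nabla J(w)\|$. Young's inequality then gives (2).

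For (3), let $v=\sigma(w)$ and $u=u_B(w)$. We have
$$u(1-u)=\frac1{|B|}\int_B\big[v(1-v)+(v-u)^2\big].$$
Here $v(1-v)\le\psi(w)/2$. The $L^1$ Poincaré inequality on $B$ and Assumption 2 give
$$\int_B(v-u)^2\le\int_B|v-u|\le C\int_B|\nabla v|\le C\|w\|\int_B\psi(w).\qquad\blacksquare$$

Now set
$$w_t=\lambda_tf_t,\quad \xi_t=f_{t+1}-f_t,\quad\gamma_t=\lambda_{t+1},\quad\varepsilon_t=\lambda_{t+1}^{-1}-\lambda_t^{-1},\quad a_t=\gamma_t\varepsilon_t .$$
The sequence $\varepsilon_t\le1$ decreases and has order $t^{p-1}$. Also $0<a_t<1$, $\sum a_t=\infty$ and $\sum\gamma_t^2<\infty$.

Given the past, $\xi_t$ has mean $-\nabla J(w_t)$. So $\zeta_t=\xi_t+\nabla J(w_t)$ is a martingale difference with $\|\zeta_t\|\le2$. Define
$$F_t(w)=J(w)+\tfrac12\varepsilon_t\|w\|^2,\qquad D_t=\nabla F_t(w_t).$$
We then have the exact recursion
$$w_{t+1}=(1-a_t)w_t+\gamma_t\xi_t=w_t-\gamma_tD_t+\gamma_t\zeta_t.\tag{4}$$
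By induction, $\varepsilon_t\|w_t\|\le R:=\max\{1,\varepsilon_0\|w_0\|\}$. Hence $\|D_t\|\le2R$ and $\|w_{t+1}-w_t\|\le2R\gamma_t$. Every martingale in Parts 1–4 has increments $O(\gamma_t)$, so it is bounded in $L^2$ and converges almost surely.

**Part 1: Descent.** The gradient of $F_t$ is 2-Lipschitz and $F_{t+1}\le F_t$. Therefore
$$F_{t+1}(w_{t+1})\le F_t(w_t)-\gamma_t\|D_t\|^2+\gamma_t\langle D_t,\zeta_t\rangle+4R^2\gamma_t^2.\tag{5}$$
Since $F_t\ge0$, summation shows that almost surely
$$\sum_t\gamma_t\|D_t\|^2<\infty\quad\text{and}\quad V_t:=\varepsilon_t\|w_t\|^2\text{ is bounded}.\tag{6}$$

**Part 2: $V_t\to0$.** The first form of (4) gives
$$V_{t+1}\le(1-a_t)V_t+2a_t(1-a_t)\langle w_t,\xi_t\rangle+\gamma_t^2 .$$
Fix $\eta>0$. Apply (2) together with $\|\nabla J(w_t)\|^2\le2\|D_t\|^2+2\varepsilon_tV_t$, and note that $\varepsilon_tV_t\to0$. For large $t$ we get
$$V_{t+1}\le(1-a_t)V_t+3\eta a_t+r_t,$$
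where
$$r_t=4C_\eta a_t\|D_t\|^2+\gamma_t^2+2a_t(1-a_t)\langle w_t,\zeta_t\rangle .$$
The series $\sum r_t$ converges by (6), because $a_t\le\gamma_t$ and $a_t\|w_t\|\le R\gamma_t$. So $\tilde V_t=V_t+\sum_{i\ge t}r_i$ eventually satisfies $\tilde V_{t+1}\le(1-a_t)\tilde V_t+4\eta a_t$. As $\sum a_t=\infty$, it follows that $\limsup V_t\le4\eta$. Letting $\eta\to0$ along a sequence and writing $n_t=1+\|w_t\|$, we conclude that
$$\varepsilon_tn_t^2\to0.\tag{7}$$

**Part 3: Each ball becomes unanimous.** Fix a closed ball $B\subset\Omega$ and $\delta\in(0,1/2)$. Call $t$ *mixed* if $u_B(w_t)\in[\delta,1-\delta]$. At mixed times, (1) and (3) give $\|\nabla J(w_t)\|\ge c/n_t$. By (7), $\varepsilon_t\|w_t\|=o(1/n_t)$. At all large mixed times we therefore have
$$\|D_t\|\ge\tfrac12\|\nabla J(w_t)\|\ge\frac c{2n_t}.\tag{8}$$

Let $\chi$ be smooth, strictly increasing on $[\delta,1-\delta]$, and constant on each side of that interval. The functional $\Phi=\chi\circ u_B$ has a bounded Lipschitz gradient, so
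$$\Phi(w_{t+1})-\Phi(w_t)=-\gamma_t\langle\nabla\Phi(w_t),D_t\rangle+\gamma_t\langle\nabla\Phi(w_t),\zeta_t\rangle+O(\gamma_t^2).$$
The first term vanishes unless $t$ is mixed. By (1),
$$\|\nabla\Phi(w_t)\|\le C\int_B\psi(w_t)\le C\|\nabla J(w_t)\| .$$
Hence (8) bounds the first term by $C\gamma_t\|D_t\|^2$ for large $t$, and this is summable. Thus $\Phi(w_t)$ converges. Taking $\delta\to0$ along a sequence shows that $u_B(w_t)$ converges.

Suppose its limit lies in $(0,1)$. Then, for some $\delta$, all large times are mixed. By (7) and (8), eventually
$$\gamma_t\|D_t\|^2\ge \frac{c\,a_t}{\varepsilon_tn_t^2}\ge a_t,$$
which contradicts (6). The limit is therefore $0$ or $1$. Equivalently, $w_t\to-\infty$ or $w_t\to+\infty$ in measure on $B$.

This holds simultaneously for all rational closed balls in $\Omega$. Balls with overlapping interiors have the same limit, so the limit is constant on each cluster. This proves (a).

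**Part 4: Cores.** Let $B$ be a core. For $x\in B$,
$$-y(x)\,\nabla J(w_i)(x)=\int y(x)s(z)\,\psi(w_i(z))\,\mathcal K(z,x)\,dz\ge0 .$$
Summing over $i<t$ gives
$$y(x)w_t(x)\ge-\lambda_t\|f_0\|-\lambda_t\Big\|\sum_{i<t}\zeta_i\Big\| .$$
The series $\sum\gamma_i\zeta_i$ converges in $\mathcal H$, so the right side tends to zero by Kronecker's lemma. Thus $yw_t$ cannot tend to $-\infty$ on $B$, and (b) follows.

**Part 5: The queries.** Round $t$ produces a query with conditional probability $P_t=\int\psi(w_t)\rho$. Under the hypothesis of (d), $\Omega$ has full $\rho$-measure, so $P_t\to0$ by (a). The martingale strong law gives (d).

On the ball in (c), $u_B(w_t)$ eventually stays away from $0$ and $1$. So $P_t\ge c/n_t$ by (3). Now (7) says that $n_t=o(t^{(1-p)/2})$. It follows that
$$t^{-(1+p)/2}\sum_{i<t}P_i\to\infty,\qquad\|f_t\|=\|w_t\|/\lambda_t=o\big(t^{(1+p)/2}\big).$$
By Lévy's conditional Borel–Cantelli lemma, $N_t\sim\sum_{i<t}P_i$. Hence $\|f_t\|=o(N_t)$.

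For fixed $g\in\mathcal H$, the martingale strong law gives
$$\sum_{\text{queries }i<t}m(X_i)g(X_i)=\langle f_t-f_0,g\rangle+o(N_t)=o(N_t).$$
For the first claim of (c), take $g=g_E$ along a compact exhaustion of $\Omega$, and use that $mg_E\ge\mathbf 1_E/\sup\rho$ holds $\rho$-almost everywhere. For the second, take a sequence of functions $g$ converging uniformly to $m$. ∎

*Proof of Corollary 1.* Dominated convergence gives $\lim_{M\to\infty}J(M\bar f)\le2e_{\mathcal K}$. Fix $M$ with $J(M\bar f)\le2e_{\mathcal K}+\delta$.

As $n_0\to\infty$, we have $w_0\to M\bar f$ in probability in $\mathcal H$. Also $t_0\to\infty$, so $\varepsilon_0\to0$ and $\sum\gamma_t^2\to0$. By (5) and Doob's inequality, $\sup_tJ(w_t)\le2e_{\mathcal K}+2\delta$ with probability tending to one. Finally, Theorem 1(a) gives $\lim J(w_t)=2\lim\mathcal E(\hat y_t)$. ∎

### 4.3 Label complexity guarantees

Let $\mathcal X=[0,1]^d$ with $d\ge2$. Let $\mathcal K(x,z)=k(x-z)$, where $k$ vanishes outside $B(0,h)$ and, for some $\nu\ge d/2$,
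$$\hat k(\xi)\ge c\,(1+|\xi|)^{-2\nu}\log^{-2}(2+|\xi|).\tag{9}$$
We regard $\mathcal H$ as a space of functions on $\mathbb R^d$, where $\|g\|^2$ is a constant multiple of $\int|\hat g|^2/\hat k$ (Wendland, 2005). Assumptions 1–3 are not imposed in this subsection.

The endpoint $\nu=d/2$ is attained by $k=c\sum_{j\ge1}j^{-2}(\phi*\phi)(2^j\,\cdot)$, where $\phi\ge0$ is an even bump supported in $B(0,h/2)$. Every term has a nonnegative Fourier transform, and one term with $2^j$ a large multiple of $1+|\xi|$ gives (9).

Say that a point $v$ *sees* a ball $B$ in a set $\mathcal C$ if the convex hull of $\{v\}\cup B$ lies in $\mathcal C$.

**Definition 2.** Let $\beta,\kappa,\Lambda\ge1$ and $r>0$. A distribution belongs to $\mathcal P(\beta,\kappa,\Lambda,r)$ if $\rho\le\Lambda$ and there is a function $G$ with the following properties. It is supported in $[-1,2]^d$, has $\beta$-Hölder norm at most $\Lambda$ (Lipschitz norm if $\beta=1$), and satisfies:

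1. On $\mathcal X$, $mG\ge|G|^\kappa/\Lambda$ and $|m|\le\Lambda|G|^{\kappa-1}$, with $0^0=1$.
2. For all $u>0$, $|\{x\in\mathcal X:|G(x)|\le u\}|\le\Lambda u$.
3. On each component $\mathcal C$ of $\{G\ne0\}\cap(0,1)^d$, we have $|G|\ge\operatorname{dist}(\cdot,\partial\mathcal C)/\Lambda$.
4. Each such $\mathcal C$ contains a connected set $\mathcal Z$ with $B(z,3r)\subset\mathcal C$ for all $z\in\mathcal Z$. Every point of $\mathcal C$ sees one of these balls in $\mathcal C$, and $B(z_0,h+3r)\subset\mathcal C$ for some $z_0\in\mathcal Z$.

Condition 1 is the two-sided noise condition of Castro and Nowak (2008). Any finite family of Lipschitz domains satisfies condition 4 when $r$ and $h$ are small.

**Theorem 2.** *Assume (9). Run Line Search for $N\ge2$ rounds, starting with no labels. Let $\bar y_N$ be the majority vote of $\hat y_0,\dots,\hat y_{N-1}$, and put $\varrho=\max\{2,(2\nu-1)/\beta\}$. Then*
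$$\sup_{\mathcal P(\beta,\kappa,\Lambda,r)}\mathbb E\,\mathcal E(\bar y_N)\le C\,N^{-\kappa/(2\kappa-2+\varrho)}\log^3N .$$
*If $h+3r<1/5$ and $\Lambda$ is large enough, every algorithm making at most $N$ membership queries has worst-case expected excess risk at least*
$$c\,N^{-\kappa/(2\kappa-2+(d-1)/\beta)}$$
*on this class. The constants do not depend on $N$.*

**Remark.** For $\nu=d/2$ the exponents agree whenever $1\le\beta\le(d-1)/2$, for every $\kappa\ge1$. This includes Lipschitz boundaries in every dimension $d\ge3$. For smoother boundaries the bound is $N^{-1/2}\log^3N$, and we do not claim optimality.

#### 4.3.1 Proof of Theorem 2

The first lemma bounds the error of the classifier by the expected depth of its next query. Fix a continuous $f$ and a threshold $\theta>0$, and put
$$\mathcal R=\{yf>\theta\},\qquad\mathcal W=\{yf<-\theta\}.$$
Let $q(x)$ be the average, over rays starting at $x$, of $|G|^\kappa$ at the queried point. Rays with no query count as zero. Put $Q=\int_{\mathcal X}q$.

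**Lemma 2.** *Let $\mathcal C$ and $z_0$ be as in Definition 2. If $\mathcal W$ covers at most half of $B(z_0,r)$, then $\int_{\mathcal C\setminus\mathcal R}|G|^{\kappa-1}\le CQ$.*

*Proof.* For $z\in\mathcal Z$, let $S_z$ be the set of points that see $B(z,2r)$ in $\mathcal C$. Take $x\in B(z,r)\setminus\mathcal W$ and $v\in S_z\setminus\mathcal R$. The function $yf$ is continuous on the segment $[x,v]$, is at least $-\theta$ at $x$, and is at most $\theta$ at $v$. So the ray from $x$ through $v$ queries a point $v_0\in[x,v]$.

Since $v$ sees $B(x,r)$, we have $\operatorname{dist}(v_0,\partial\mathcal C)\ge r|v-v_0|/\sqrt d$. Condition 3 and the Lipschitz bound on $G$ then give
$$|v-v_0|\le C|G(v_0)|,\qquad|G(v)|\le C|G(v_0)| .$$
Along this ray, the integral of $|G|^{\kappa-1}$ over $S_z\setminus\mathcal R$ is therefore at most $C|G(v_0)|^\kappa$. Integrating in polar coordinates about $x$, and then over $x$, yields
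$$|B(z,r)\setminus\mathcal W|\int_{S_z\setminus\mathcal R}|G|^{\kappa-1}\le CQ.\tag{10}$$

Choose a maximal $r$-separated subset of $\mathcal Z$ containing $z_0$. It has at most $C$ points, and their sets $S_z$ cover $\mathcal C$. Join two of these points when their distance is less than $2r$. The resulting graph is connected because $\mathcal Z$ is.

Call $z$ *good* if $\mathcal W$ covers at most half of $B(z,r)$. Suppose $z$ is good and $z'$ is adjacent to it. Then $B(z',r)\subset B(z,3r)\subset S_z$, and $|G|\ge2r/\Lambda$ on $B(z',r)$. So (10) gives $|B(z',r)\cap\mathcal W|\le CQ$.

If $Q$ is below a fixed constant, goodness therefore spreads from $z_0$ to every vertex, and summing (10) proves the lemma. For larger $Q$ the claim is trivial. ∎

The second lemma provides a test function whose fine scales are confined to the boundary.

**Lemma 3.** *For each integer $\ell\ge1$, with $\delta=2^{-\ell\beta}$, there is $g\in\mathcal H$ such that*
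$$|g-G|\le\tfrac12|G|+C\delta\ \text{ on }\mathcal X,\qquad\|g\|\le C\ell^2\delta^{1-\varrho/2}.$$

*Proof.* Expand $G$ in compactly supported orthonormal wavelets of class $C^n$, with $n>\max\{\beta,\nu+1\}$ and $n$ vanishing moments (Meyer, 1992). The terms at level $j\ge0$ have supports of diameter $O(2^{-j})$ with bounded overlap. Their coefficients are $O(2^{-j(\beta+d/2)})$, so their suprema are $O(2^{-j\beta})$.

Form $g$ from the scaling-function part together with those terms of level $j\le\ell$ whose supports meet $\{x\in\mathcal X:|G(x)|\le A2^{-j}\}$. If an omitted term of level $j\le\ell$ is nonzero at $x\in\mathcal X$, then $2^{-j}<|G(x)|/A$. Since $\beta\ge1$, the omitted terms sum to at most $C|G(x)|/A+C\delta$. A large fixed $A$ gives the first bound.

Each retained support at level $j$ meets a dyadic cube in $\mathcal X$ of side $2^{-j}$ on which $|G|\le C2^{-j}$. By condition 2, there are $O(2^{j(d-1)})$ retained terms at that level. Their sum $g_j$ therefore satisfies the Sobolev bound
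$$\|g_j\|_{H^\sigma}\le C2^{j(\sigma-\beta-1/2)}$$
for $\sigma=0$ and $\sigma=n$, and by interpolation for all $\sigma$ in between.

Take $\sigma=\nu+1/\ell$. From (9) and $\log(2+|\xi|)\le\ell(2+|\xi|)^{1/\ell}$, we obtain
$$\|g_j\|\le C\ell\,2^{j(\nu-\beta-1/2)}\le C\ell\,\delta^{1-\varrho/2}.$$
The scaling-function part has bounded norm. Summing over $j\le\ell$ completes the proof. ∎

**Upper bound.** Fix a component $\mathcal C$ and a point $x\in B(z_0,r)$. Only queries in $B(z_0,h+r)$ change $f_t(x)$. On that ball, $y(x)m\ge\gamma:=\Lambda^{-1}(2r/\Lambda)^{\kappa-1}$.

For $a\in[0,1]$ we have $\cosh(\gamma a)-\gamma\sinh(\gamma a)\le1$. Hence $e^{-\gamma y(x)f_t(x)}$ is a supermartingale, and
$$\mathbb P\big(y(x)f_t(x)<-\theta_t\big)\le e^{-\gamma\theta_t}.$$
By Markov's inequality, the hypothesis of Lemma 2 fails in round $t$ with probability at most $2e^{-\gamma\theta_t}$. These probabilities are summable, and there are at most $Cr^{-d}$ components. Writing $Q_t$ for the value of $Q$ in round $t$, we get
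$$\mathbb E\,\mathcal E(\bar y_N)\le\frac2N\sum_{t<N}\mathbb E\,\mathcal E(\hat y_t)\le\frac CN\Big(1+\sum_{t<N}\mathbb EQ_t\Big).\tag{11}$$

Every query has $|f_t(X_t)|\le\theta_t$, so $\|f_{t+1}\|^2\le\|f_t\|^2+2\theta_t+1$. Thus $\|f_N\|\le C\sqrt N\log N$. The function of Lemma 3 satisfies
$$mg\ge|m|\big(\tfrac12|G|-C\delta\big)\ge c|G|^\kappa-C\delta^\kappa .$$
Consequently
$$c\sum_{t<N}\mathbb EQ_t-CN\delta^\kappa\le\mathbb E\langle f_N,g\rangle\le C\ell^2\delta^{1-\varrho/2}\sqrt N\log N .$$
Choose $\ell$ so that $\delta\asymp N^{-1/(2\kappa-2+\varrho)}$, and substitute into (11).

**Lower bound.** We adapt the construction of Castro and Nowak (2008). Divide $[0,1]^{d-1}$ into $M^{d-1}$ equal cubes and put $\delta=c_0M^{-\beta}$. In cube $i$ place a rescaled smooth bump $0\le\phi_i\le\delta$, equal to $\delta$ on the central half. For a binary vector $\omega$, let
$$G_\omega(x)=x_d-\tfrac12-\sum_i\omega_i\phi_i(x_1,\dots,x_{d-1})$$
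on $\mathcal X$, cut off smoothly outside. Take $\rho=1$. Set $m_\omega=\frac12\operatorname{sign}(G_\omega)|G_\omega|^{\kappa-1}$ on the slab $|x_d-1/2|\le2\delta$, and use the same formula with $G_0$ off the slab.

For small $c_0$ these distributions satisfy Definition 2, with $\mathcal Z$ the center of each half of the cube.

Changing $\omega_i$ alters $m_\omega$ only above cube $i$, and by $O(\delta^{\kappa-1})$. The Kullback–Leibler divergence between the two transcripts is thus at most $C\delta^{2\kappa-2}$ times the expected number of queries above that cube. Its average over $i$ and $\omega$ is at most $C\delta^{2\kappa-2}NM^{1-d}$. This is below $1/8$ when $M$ is a large multiple of $N^{1/(\beta(2\kappa-2)+d-1)}$. By the Pinsker and Jensen inequalities, the average total variation distance is then at most $1/4$.

Above the central half of cube $i$, for $\delta/3<x_d-1/2<2\delta/3$, the two Bayes classifiers disagree and both distributions have $|m|\ge c\delta^{\kappa-1}$. Summing the two-point testing bounds over these boxes gives average excess risk at least $c\delta^\kappa$, as claimed. ∎

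### 4.4 Exploration and exploitation on a finite pool

Now let $\mathcal X$ be finite and $\mathcal K(x,z)=c_x\Gamma(x,z)$. Here $\Gamma$ is a symmetric, strictly positive definite matrix, and the $c_x>0$ are normalizations such as $1/\Gamma(x,x)$. Put $A=\Gamma^{-1}$.

Call the Maximum Value policy *always consistent* if almost surely $\hat y_t=y$ for all large $t$, for every nowhere-zero $m$ and every finite initial labeled set. The initial set may contain repeated points and noisy labels.

**Theorem 3.** *The Maximum Value policy is always consistent if and only if*
$$A_{xx}>\sum_{z\ne x}|A_{xz}|\quad\text{for every }x.\tag{12}$$
*In that case, the fraction of queries made at $x$ converges almost surely to*
$$\pi(x)\ \propto\ \frac{y(x)\,(Ay)(x)}{c_x\,|m(x)|}.$$

**Example 5 (Poisson propagation).** Let $L$ be the combinatorial Laplacian of any graph with weights $W_{xz}\ge0$, and let $A=L+\tau I$ with $\tau>0$. This is the Poisson propagation of Miller and Murray without their subtraction of the minimum, which we do not treat. Condition (12) always holds, and
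$$\pi(x)\ \propto\ \frac{\tau+2\sum_{z:\,y(z)\ne y(x)}W_{xz}}{c_x\,|m(x)|}.$$
The limit is the sum of an exploration term proportional to $\tau$ and an exploitation term supported exactly on the Bayes cut.

#### 4.4.1 Proof of Theorem 3

For a sign vector $y$, replace $\Gamma(x,z)$ by $y(x)\Gamma(x,z)y(z)$, the field $f$ by $yf$, and each label $Y$ at $x$ by $y(x)Y$. This change of signs preserves both the policy and (12).

**Part 1: Sufficiency.** After a change of signs we may assume $m>0$. Let $\mu_t(x)$ be $c_xm(x)$ times the number of queries at $x$ before round $t$. By the strong law at each point, $f_t=\Gamma\mu_t+o(t)$ almost surely. Fix such an outcome.

Every sequence $n\to\infty$ has a subsequence along which $\mu_{\lfloor nu\rfloor}/n$ converges uniformly for $u\in[0,1]$. Its limit $\mu(u)$ is Lipschitz and nondecreasing, with
$$\sum_x\frac{\mu_x(u)}{c_xm(x)}=u.\tag{13}$$
Put $F=\Gamma\mu$, $\theta=\min_x|F_x|$ and $S(u)=\{x:|F_x(u)|=\theta(u)\}$. The policy forces $\mu_x$ to be locally constant wherever $x\notin S$. We will show that $F=\theta\mathbf 1$.

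Condition (12) gives a maximum principle: if $v\ne0$ and $|v_x|=\|v\|_\infty$, then $v_x(Av)_x>0$. Apply it to $F'$, which is nonzero almost everywhere by (13) and satisfies $AF'=\mu'\ge0$. Any maximizer $x$ of $|F'|$ then has $\mu'_x>0$ and $F'_x>0$, so it lies in $S$.

At almost every $u$, all $x\in S$ have $|F'_x|=|\theta'|$, because $|F_x|-\theta$ attains its minimum there. So every point of $S$ is a maximizer. We have shown that, almost everywhere,
$$F'_x=\|F'\|_\infty>0\quad\text{for all }x\in S.\tag{14}$$

We claim that $F\ge0$. Call $u_0$ an *exit time* if some coordinate vanishes at $u_0$ and is negative on an interval immediately after it. If the claim fails, an exit time exists because $F(0)=0$. Choose one whose zero set $Z=\{x:F_x(u_0)=0\}$ has the fewest elements.

On a short interval $I=(u_0,u_1)$ we have $S\subset Z$, and no coordinate outside $Z$ vanishes. The vector $\mu(u)-\mu(u_0)$ is nonzero and supported in $Z$. Since $\Gamma_{ZZ}$ is invertible, $F(u)$ cannot vanish on all of $Z$. By minimality, $I$ contains no exit time. The set of negative coordinates can therefore only shrink as $u$ increases in $I$. After shortening $I$, it is a fixed nonempty set $M$.

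Put $b_-=\min_M(-F)$ and $b_+=\min_{M^c}F$, with $b_+=\infty$ if $M=\mathcal X$. Wherever $b_->b_+$, (14) gives $b_+'=\|F'\|_\infty\ge b_-'$ almost everywhere. Since $b_-(u_0)=0\le b_+(u_0)$, it follows that $b_-\le b_+$ throughout $I$. So $S$ meets $M$, and (14) gives $b_-'<0$ almost everywhere. This contradicts $b_-(u_0)=0$ and $b_->0$ on $I$, and proves the claim.

Now $\theta=\min_xF_x$, so (14) gives $\theta'\ge F_z'$ for every $z$. Since $F(0)=0$, we obtain $F=\theta\mathbf 1$. Thus $\mu(1)=\theta(1)A\mathbf 1$, and (13) determines $\theta(1)>0$ independently of the subsequence. Therefore
$$f_t/t\to\theta(1)\mathbf 1,\qquad\mu_t/t\to\theta(1)A\mathbf 1 .$$
Undoing the change of signs gives consistency and the formula for $\pi$.

**Part 2: Necessity.** Suppose (12) fails in row $z$. After a change of signs, $(A\mathbf 1)_z\le0$. Let $g$ minimize $g^\top Ag$ subject to $g\ge\mathbf 1$. The optimality conditions say that $\mu=Ag$ is nonnegative and that $g=1$ on its support $S\neq\emptyset$. Moreover $S\ne\mathcal X$, since otherwise $g=\mathbf 1$ and $A\mathbf 1>0$.

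Take $m=1$ on $S$ and $m=-1/2$ elsewhere. By rounding the net label counts, choose an initial labeled set with
$$f_0=T'g+T\mathbf 1_{S^c}+O(1).$$
Here and below, $O(1)$ depends only on the kernel. When $T'$ is large relative to $T$, all initial labels on $S$ can be taken positive, so the set is compatible with $m$. We show by induction that, for large $T$ and $T'$, the field stays positive and only $S$ is queried.

Give $\mathbb R^S$ the norm $\|v\|_S^2=v^\top\Gamma_{SS}^{-1}v$. Since $\Gamma_{SS}\mu_S=\mathbf 1$, orthogonality to $\mathbf 1$ means $\sum_S\mu_xv_x=0$. Write $f_t|_S=\theta_t\mathbf 1+v_t$ with $v_t\perp\mathbf 1$.

While the induction hypothesis holds, the queried point $x$ minimizes $v_t$. Because $\mu>0$ on $S$, this implies $v_t(x)\le-c\|v_t\|_S$. The vector $v_{t+1}$ is the orthogonal projection of $v_t+c_x\Gamma(x,\cdot)|_S$, so
$$\|v_{t+1}\|_S^2\le\|v_t\|_S^2+2c_xv_t(x)+c_x^2\Gamma(x,x)\le\|v_t\|_S^2-c\|v_t\|_S+C .$$
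Hence $v_t=O(1)$, while $\theta_t$ increases from $T'+O(1)$.

The vector $f_t-f_0-(\theta_t-\theta_0)g$ is $\Gamma$ applied to a vector supported in $S$, and it equals $v_t-v_0$ on $S$. It is therefore $O(1)$ everywhere. Thus
$$f_t=\theta_tg+T\mathbf 1_{S^c}+O(1).$$
For large $T$ and $T'$ this field is positive and attains its minimum only on $S$, which closes the induction. Every point outside $S$ is misclassified forever. ∎

## References

- R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54(5):2339–2353, 2008.
- Y. Chen, M. Welling and A. Smola. Super-samples from kernel herding. *UAI*, 2010.
- J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Annals of Applied Probability*, 5(1), 1995.
- G. Dasarathy, R. Nowak and X. Zhu. $S^2$: an efficient graph based active learning algorithm with application to nonparametric classification. *COLT*, 2015.
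- S. Dasgupta. Consistency of nearest neighbor classification under selective sampling. *COLT*, 2012.
- S. Dasgupta and D. Hsu. Hierarchical sampling for active learning. *ICML*, 2008.
- I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. *COLT*, 2020.
- J. Goetz and A. Tewari. Not all are made equal: consistency of weighted averaging estimators under active learning. arXiv:1910.05321, 2019.
- A. Guillory, E. Chastain and J. Bilmes. Active learning as non-convex optimization. *AISTATS*, 2009.
- S. Joseph, S. Abu Bakr and G. Lugo. Convergence of nearest neighbor pattern classification with selective sampling. arXiv:1309.1761, 2013.
- S. Liu and X. Li. Understanding uncertainty sampling via equivalent loss. arXiv:2307.02719, 2023.
- A. Locatelli, A. Carpentier and S. Kpotufe. An adaptive strategy for active learning with smooth decision boundary. *ALT*, 2018.
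- Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.
- K. Miller and J. Calder. Poisson reweighted Laplacian uncertainty sampling for graph-based active learning. *SIAM Journal on Mathematics of Data Science*, 2023.
- K. Miller and R. Murray. Dirichlet active learning. arXiv:2311.05501, 2023.
- S. Mussmann and P. Liang. Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. *NeurIPS*, 2018.
- A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- A. Raj and F. Bach. Convergence of uncertainty sampling for active learning. *ICML*, 2022.
- H. Schütze, E. Velipasaoglu and J. Pedersen. Performance thresholding in practical text classification. *CIKM*, 2006.
- I. Steinwart. Consistency of support vector machines and other regularized kernel classifiers. *IEEE Transactions on Information Theory*, 51(1), 2005.
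- H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
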